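\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Frozen noise makes every stimulus reliable in FitzHugh-Nagumo neurons with slow recovery: the critical time scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reliability is studied for a FitzHugh-Nagumo neuron driven by an arbitrary locally bounded deterministic stimulus plus a white noise of intensity $\sigma\in(0,1]$, both repeated identically in every trial. It is shown that slow recovery makes all stimuli reliable. Given $\delta>0$, if the time-scale ratio $\eps$ satisfies $\log(1/\eps)\ge C\sigma^{-2/3-\delta}$, then all trajectories almost surely converge to one another exponentially. The constant $C$ does not depend on the stimulus. The exponent $2/3$ is shown to be optimal. For every small $\sigma$ there are an $\eps\le\exp(-\sigma^{-2/3+\delta})$ and a bounded periodic stimulus, containing pulses of very large amplitude, for which the maximal Lyapunov exponent is positive and distinct trajectories do not converge to one another. The critical time-scale ratio for the reliability of all stimuli is therefore $\exp(-\sigma^{-2/3+o(1)})$ as $\sigma\to0$. The positive result extends to feedforward networks of any size and with any weights, when each neuron receives its own independent frozen noise.
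\end{abstract}

\section{Introduction}

A neuron is called reliable when it answers repeated presentations of an input with the same spike times. In the classical experiments, the spike times produced by a constant current drift from trial to trial, and they become reproducible when a ``frozen'' noise, identical in all trials, is added to the current \citep{bryant,mainen}. Mathematically, this is a question of \emph{synchronization by noise}: one asks whether solutions driven by the same noise path forget their initial conditions.

The phenomenon is well understood when the state is one-dimensional \citep{crauel,brette}, and for weakly forced limit cycles through phase reduction \citep{teramae}. Phase reduction has also been used to prove synchronization of FitzHugh-Nagumo (FHN) travelling pulses under weak multiplicative noise \citep{kuehn}. In higher dimension, general criteria derive global synchronization from local stability, which has been verified for gradient systems, for strong nondegenerate noise, and for some particular models \citep{flandoli,vorkastner,liu}. The FHN neuron is neither a gradient nor an order-preserving system, and the input reaches only one of its two variables. Its response to noise has been explored numerically by \citet{kosmidis} and by \citet{goldobin}, the latter finding that noise can also destroy reliability. That noise can produce a positive Lyapunov exponent in the plane is a theorem for the Hopf normal form \citep{chemnitz,baxendale}.

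\citet{bin} seek a description of reliability that holds for arbitrary inputs. They split the FHN state space into two contraction regions and an expansion region, and they show that two trajectories approach each other when the contraction collected in the former outweighs the expansion collected in the latter. This criterion refers to the trajectories, and it leaves open which inputs satisfy it. Sparse pulse trains, which let the neuron return close to rest between spikes, are one class for which contraction is known \citep{cecconi}. The experiments suggest a much broader principle: a stimulus should become reliable once some frozen noise is added to it.

This paper determines when that principle holds for all stimuli at once. For every noise intensity $\sigma\in(0,1]$, it holds as soon as the recovery variable is slow enough, and the required time-scale ratio $\eps$ does not depend on the waveform or the amplitude of the stimulus. The stimulus may hold the neuron at threshold, make it fire tonically, or make the noiseless neuron chaotic. The critical value of $\eps$ is also identified: it equals $\exp(-\sigma^{-2/3+o(1)})$ as $\sigma\to0$. In particular, a noise intensity that is a positive power of $\eps$ does not suffice. The obstruction comes from rare trials in which the voltage lingers at the threshold and the ensuing spike is so sensitive that the negative feedback of the recovery variable overcorrects.

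The proofs borrow three classical tools: the integration by parts of \citet{bismut} and \citet{elworthy}, the cross-ratio estimates for maps with negative Schwarzian derivative \citep{demelo}, and averaging over a spectral parameter in the spirit of \citet{herman}. The passage from local to global convergence follows the general scheme of \citet{flandoli}, made here uniform in the stimulus.

The article is organized as follows. Section~\ref{sec.main} states the results for one neuron and describes the mechanism behind them. Section~\ref{sec.net} treats feedforward networks, and Section~\ref{sec.disc} discusses the scope of the results. The proofs are in the appendices.

As for notation, $\Leb$ is the Lebesgue measure on $\R$, $\|\cdot\|_1$ is the norm of $L^1(\R)$, $s\wedge t=\min\{s,t\}$, and $\E[X;E]=\E[X\one_E]$. The letters $c$ and $C$ denote positive constants that may change from line to line. Throughout, $L\coloneqq\log(1/\eps)$. A quantity is called \emph{negligible} if it is $O(\eps^k)$ for every $k$, uniformly in the stimulus and in the initial state.

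\section{Noise and Reliability}\label{sec.main}

\subsection{Reliability Notions}

Consider the FHN model \citep{fitzhugh}
\begin{equation}\label{s.FN}
\begin{aligned}
\dd v&=\big(v-\tfrac13v^3-w+u(t)\big)\,\dd t+\sigma\,\dd B,\\
\dd w&=\eps(v-bw+a)\,\dd t,
\end{aligned}
\end{equation}
with state $x=(v,w)$. The parameters $a\in\R$ and $b>0$ are fixed, $\eps,\sigma\in(0,1]$, and $B$ is a standard Brownian motion. A \emph{stimulus} is any deterministic, measurable, locally bounded function $u:[0,\infty)\to\R$. Different trials share $u$ and the path of $B$, and differ in the initial state. The solution starting at $x_0$ is denoted by $x(t,x_0)$.

A stimulus is said to be \emph{reliable} if, almost surely, $\diam x(t,X_0)\to0$ as $t\to\infty$ for every bounded set $X_0\subset\R^2$. The \emph{critical time-scale ratio} is
\[
\eps_{\rm c}(\sigma)\coloneqq\sup\{\eps_0\in[0,1]\mid\text{every stimulus is reliable for every }\eps\in(0,\eps_0)\}.
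\]

Distances are measured in the norm $|x|_\eps\coloneqq(\eps v^2+w^2)^{1/2}$, a multiple of the one used by \citet{bin}. If $(v,w)$ and $(v+\tilde v,w+\tilde w)$ solve \eqref{s.FN}, then
\begin{equation}\label{e.diff}
\dot{\tilde v}=(1-Q)\tilde v-\tilde w,\qquad\dot{\tilde w}=\eps(\tilde v-b\tilde w),\qquad Q\coloneqq v^2+v\tilde v+\tfrac13\tilde v^2,
\end{equation}
and consequently
\begin{equation}\label{e.energy}
\tfrac12\tfrac{\dd}{\dd t}|\tilde x|_\eps^2=\eps(1-Q)\tilde v^2-\eps b\tilde w^2,\qquad
\max\{\tfrac14v^2,\tfrac1{12}\tilde v^2\}\le Q\le\tfrac12\big(v^2+(v+\tilde v)^2\big).
\end{equation}
The \emph{variational equation} is \eqref{e.diff} with $Q=v^2$.

\subsection{Reliability of FitzHugh-Nagumo Models}

The first result shows that slow recovery makes every stimulus reliable.

\begin{theorem}\label{thm.rel}
For every $\delta>0$ there exists $C_\star=C_\star(\delta,b)$ with the following property. If $\sigma\in(0,1]$ and
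\begin{equation}\label{e.cond}
\log(1/\eps)\ge C_\star\,\sigma^{-2/3-\delta},
\end{equation}
then every stimulus is reliable. More precisely, for every stimulus, almost surely,
\[
\limsup_{t\to\infty}\frac1t\log\diam x(t,X_0)\le-\frac{b\eps}2\qquad\text{for all bounded }X_0\subset\R^2.
\]
\end{theorem}

Theorem~\ref{thm.rel} is proved in Appendix~\ref{app.rel}. It covers, for example, a constant current in the tonic range, which is unreliable without noise because phase differences along the limit cycle persist. The guaranteed rate is of the same order as the rate $\min\{\mu,b\eps\}$ that \citet{bin} obtain for trajectories confined to $v\ge\sqrt{1+\mu}$ or to $v\le-\sqrt{1+\mu}$. The second result shows that the exponent in \eqref{e.cond} cannot be lowered.

\begin{theorem}\label{thm.unrel}
For every $\delta>0$ and every sufficiently small $\sigma$, there exist $\eps\in(0,1)$ with $\log(1/\eps)\ge\sigma^{-2/3+\delta}$ and a bounded periodic stimulus such that:
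\begin{enumerate}
\item[(i)] for every $x_0$, almost surely, $\limsup_{t\to\infty}t^{-1}\log\|\partial x(t,x_0)/\partial x_0\|>0$;
\item[(ii)] for every $x_0\ne x_0'$, almost surely, $x(t,x_0)-x(t,x_0')$ does not tend to zero.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm.unrel} is proved in Appendix~\ref{app.unrel}. The stimulus depends on $\sigma$ and $\eps$, and its amplitude is very large. The two theorems together determine the critical ratio.

\begin{corollary}
For every $\sigma\in(0,1]$, $\eps_{\rm c}(\sigma)>0$. Moreover, $\eps_{\rm c}(\sigma)=\exp(-\sigma^{-2/3+o(1)})$ as $\sigma\to0$.
\end{corollary}

\subsection{Contraction on Average}

Over times much shorter than $1/\eps$, the recovery variable acts as a prescribed current. This leads to the scalar equation
\begin{equation}\label{s.scalar}
\dd v=\big(v-\tfrac13v^3+I(t)\big)\,\dd t+\sigma\,\dd B,\qquad v_0=z,
\end{equation}
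where $I$ is an arbitrary stimulus. Along a voltage path, define
\begin{equation}\label{d.Phi}
\begin{gathered}
\Phi(t,s)\coloneqq\exp\int_s^t(1-v_r^2)\,\dd r,\qquad\xi_t\coloneqq\Phi(t,0),\qquad X_t\coloneqq\int_0^t\xi_r\,\dd r,\\
R_t\coloneqq\int_0^t\Phi(t,s)\,\dd s,\qquad S_t\coloneqq\int_0^tR_r\,\dd r.
\end{gathered}
\end{equation}
The factor $\Phi$ decays in the contraction regions $|v|>1$ and grows in the expansion region. For \eqref{s.scalar}, $X_t$ and $S_t$ are the derivatives of $\int_0^tv_r\,\dd r$ with respect to $z$ and to a constant offset of $I$, respectively.

Roughly speaking, a window of length $T$ multiplies a perturbation of $w$ by $e^{-b\eps T}(1-\eps S_T)$. Since $S_T>0$, moderate expansion of the voltage helps contraction. Harm is done only when $\eps S_T>2$. The frequency of such events is controlled by the following estimate, in which all initial points share the same noise.

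\begin{proposition}\label{prop.weak}
There is an absolute constant $C$ such that, for all $\sigma\in(0,1]$ and $H\ge3$,
\[
W_H\coloneqq\sup_I\,\sup_{K>0}\,K\,\E\Leb\{z\in\R\mid X_H(z)>K\}\le C\sigma^{-2/3}\log^3(H/\sigma).
\]
\end{proposition}

Proposition~\ref{prop.weak} is proved in Appendix~\ref{app.weak}. The quantity $\sigma^{-2/3}$ is the time for which a trajectory can stay at a knee of the cubic nullcline before the noise removes it.

To reach the size $1/\eps$, the sensitivity $S$ must pass through a number of smaller scales proportional to $L$, and each of them contributes to contraction. Proposition~\ref{prop.weak} implies that the harm done at the last scale is at most of order $W_H$ times the benefit from any one of the others. Contraction therefore prevails when $L\gg W_H$, which is the content of the next result.

\begin{proposition}\label{prop.window}
Assume \eqref{e.cond} with $C_\star$ large enough, and let $T\coloneqq\eps^{-3/5}$. Let $A$ be the transition matrix of the variational equation over $[0,T]$, and let $Y\coloneqq\max\{\log\|A\|_\eps,-1\}$, where $\|\cdot\|_\eps$ is the operator norm. Then $\E Y\le-\frac34b\eps T$ for every stimulus and every initial state.
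\end{proposition}

Proposition~\ref{prop.window} is proved in Appendix~\ref{app.window}.

\section{Reliability of Feedforward FitzHugh-Nagumo Networks}\label{sec.net}

Because \eqref{e.cond} does not involve the stimulus, it also applies to a neuron whose stimulus is produced by other neurons. Consider the affine couplings of \citet{bin} on an acyclic graph,
\begin{equation}\label{s.net}
\begin{aligned}
\dd v_i&=\Big(v_i-\tfrac13v_i^3-w_i+\gamma_iu(t)+\sum_{j<i}k_{ij}(v_j+c_j)\Big)\dd t+\sigma_i\,\dd B_i,\\
\dd w_i&=\eps_i(v_i-b_iw_i+a_i)\,\dd t,
\end{aligned}
\end{equation}
where $i$ ranges over a finite set, the coefficients $\gamma_i,k_{ij},c_j$ are arbitrary reals, and the $B_i$ are independent Brownian motions, each frozen across trials.

\begin{corollary}\label{cor.net}
If every neuron in \eqref{s.net} satisfies the hypotheses of Theorem~\ref{thm.rel}, then, for every stimulus and every two initial states, the corresponding solutions almost surely converge to one another exponentially.
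\end{corollary}

Corollary~\ref{cor.net} is proved in Appendix~\ref{app.rel}. Its hypothesis is independent of the size, depth and weights of the network. For comparison, \citet{lin} proved that acyclic networks of noise-driven phase oscillators with a stationary density have nonpositive Lyapunov exponents.

\section{Discussion}\label{sec.disc}

The balance between contraction and expansion has been shown to favor contraction for every stimulus, provided that frozen noise is present and recovery is slow enough. The time spent in the expansion region is not restricted. Instead, the noise limits the probability of extreme amplifications, and the recovery variable converts all the other amplifications into contraction. The necessary separation of time scales is exponential in $\sigma^{-2/3}$, up to $o(1)$ in the exponent.

Some limits of the results should be stated. The constant $C_\star$ is not computed, so Theorem~\ref{thm.rel} does not certify customary values such as $\eps=0.08$. Theorem~\ref{thm.unrel} shows optimality over the class of all stimuli, and it produces one value of $\eps$ for each $\sigma$. For a fixed stimulus, or under a fixed amplitude bound, far less noise may be enough. Finally, the exponent $2/3$ is obtained using the cubic nonlinearity, and conductance-based models and recurrent networks are not covered.

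\appendix

\section{Preliminary Estimates}\label{app.prelim}

Throughout the appendices, $p\coloneqq9/10$.

\begin{lemma}\label{lem.scalar}
The following hold for \eqref{s.scalar}, with absolute constants.
\begin{enumerate}
\item[(i)] $\int_\R\xi_t(z)\,\dd z\le4/\sqrt{t\wedge1}$.
\item[(ii)] $\int_0^\infty\xi_t(z)\xi_t(z')\,\dd t\le3/(z-z')^2$.
\item[(iii)] For every measurable $F\ge0$ and every bounded adapted process $\alpha\ge0$,
\[
\E\Big[F(v_t)\,\xi_t\int_0^t\alpha_r\,\dd r\Big]\le\frac{\|F\|_1}\sigma\Big(\E\int_0^t\xi_r^2\alpha_r^2\,\dd r\Big)^{1/2}.
\]
\item[(iv)] $\E\xi_t\le C/\sigma$, $\ \E\xi_t^p\le C\sigma^{-1}\exp(-c\sigma^{22}t)$, and $\E X_\infty^p\le C\sigma^{-23}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta>0$ be the gap between the solutions starting at $z$ and $z'$. Then $\dot\Delta\le\Delta-\Delta^3/12$, so $\Delta_t^{-2}\ge(1-e^{-2t})/12\ge(t\wedge1)/16$. This gives (i), since $\xi_t=\partial_zv_t$. Direct differentiation gives
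\[
\frac{\dd}{\dd t}\frac{\xi_t(z)\xi_t(z')}{\Delta_t^2}=-\frac13\xi_t(z)\xi_t(z'),
\]
which proves (ii).

The Malliavin derivative of $v_t$ is $D_rv_t=\sigma\xi_t/\xi_r$, and it is bounded by $\sigma e^t$. For smooth compactly supported $F$, integration by parts in the direction $\xi\alpha$ shows that the left side of (iii) equals $\sigma^{-1}\E[\int_{-\infty}^{v_t}F\cdot\int_0^t\xi\alpha\,\dd B]$. The Cauchy--Schwarz inequality and approximation give (iii).

For $t\ge2$, apply (iii) at time $1$ with $\alpha=1$ and $F(z)=\E[\Phi(t,1)\mid v_1=z]$. By (i), $\E\xi_t\le4e/\sigma$. For $t\le2$, $\xi_t\le e^2$. Next, let $E$ be the event that $\xi\le h$ during at least half of $[0,t]$. Taking $\alpha=(2/t)\one\{\xi\le h\}$ and $F(z)=\E[\Phi(t+1,t)\mid v_t=z]$ yields $\E[\xi_{t+1};E]\le8h/(\sigma\sqrt t)$. On the complement of $E$ one has $X_t\ge ht/2$, which has probability at most $C/(\sigma h)$. By H\"older's inequality,
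\[
\E\xi_{t+1}^p\le\big(8h/(\sigma\sqrt t)\big)^p+C\sigma^{-1}h^{-1/10}.
\]
This is at most $1/2$ for $h=C_1\sigma^{-10}$ and $t=C_2\sigma^{-22}$ with suitable $C_1,C_2$. The bound is uniform in $z$ and $I$, so it can be iterated with the Markov property. Finally, $X_\infty^p\le e^p\sum_{k\ge0}\xi_k^p$.
\end{proof}

\begin{lemma}\label{lem.girsanov}
Fix $\beta>0$, and let $\sigma\ge L^{-3}$ with $\eps$ small. Consider two equations for $v$ on a bounded time interval, with the same initial point and noise intensity $\sigma$, whose drifts differ by a nonanticipative functional $g$ of the path. Suppose that, under one of the two laws, $\int g^2\le\eps^\beta$ outside an event of negligible probability. Then each law is at most $1+\eps^{\beta/4}$ times the other, up to a negligible additive term.
\end{lemma}

\begin{proof}
Switch $g$ off when $\int g^2$ reaches $\eps^\beta$. The Girsanov density is then $\exp(M-\langle M\rangle/2)$, with $\langle M\rangle\le\eps^\beta L^6$. By the exponential martingale inequality, $|M|>\eps^{\beta/4}/4$ has negligible probability under both laws. This gives the comparison for the switched equation. It also shows that switching has negligible probability under both laws.
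\end{proof}

\section{Proof of Proposition~\ref{prop.weak}}\label{app.weak}

Write $W=W_H$ and $G=\log(H/\sigma)\ge1$. By Lemma~\ref{lem.scalar}(i), $W\le8H$. It may be assumed that $W\ge C_0\coloneqq4032$. Fix $I$ and $K$. The plan is to bound $3K\,\E\Leb\{X_H>3K\}$ by $W/2$ plus a small remainder.

\emph{Step 1: a clock.} Define the adapted process
\[
\lambda_t\coloneqq\one\{1\le t\le H\}\int_\R\xi_t(z')\,\one\{K<X_t(z')<2K\}\,\dd z'\in[0,4].
\]
Let $\tau_*$ be the first time at which $\int_0^t\lambda=W/12$, or $H$ if there is none. Since $\int_\R X_1\,\dd z\le8$,
\begin{equation}\label{e.early}
K\Leb\{X_{\tau_*}\ge2K\}\le8+W/12.
\end{equation}
By Lemma~\ref{lem.scalar}(ii), for $h>0$,
\[
\int\xi_t(z')\,\one\{K<X_t(z')<2K\}\,\one\{\xi_t(z)>h\}\,\dd t\le\min\Big\{K,\frac3{h(z-z')^2}\Big\}.
\]
The integral of the right side over $z$ is $4\sqrt{3K/h}\le7\sqrt{K/h}$. Integrating also over those $z'$ with $X_H(z')>K$ gives
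\begin{equation}\label{e.pair}
\E\int_\R\int_0^H\lambda_t\,\one\{\xi_t(z)>h\}\,\dd t\,\dd z\le7\sqrt{K/h}\;W/K.
\end{equation}
For $k\ge0$ put $h_k\coloneqq16^{-k}(C_0/W)^2K$ and $N_k\coloneqq2^{-k-2}W/12$, and put $h_{-1}\coloneqq\infty$. Let
\[
O_k(t,z)\coloneqq\int_0^t\lambda_r\,\one\{h_k<\xi_r(z)\le h_{k-1}\}\,\dd r,
\]
and let $s_k(z)\ge1$ be the stopping time at which $O_k$ reaches $N_k$. By \eqref{e.pair} and Markov's inequality,
\begin{equation}\label{e.sk}
\E\Leb\{z\mid s_k(z)\le H\}\le8^kW/(12K).
\end{equation}
Suppose that $X_H(z)>3K$ and $X_{\tau_*}(z)<2K$. Then $\tau_*<H$, so $\sum_kO_k(\tau_*,z)=W/12=\sum_k2N_k$. Hence $O_k(\tau_*,z)\ge2N_k$ for some $k$. Call this event $E_k(z)$, including the two conditions on $X$. It implies $s_k(z)\le H$.

\emph{Step 2: the events $E_k(z)$ are unlikely for $k\ge1$.} Fix $z$ and $k\ge1$, and write $h=h_{k-1}$ and $N=N_k/4\ge2^{-k}$. Since $\lambda\le4$, on $E_k(z)$ the process $\xi$ spends a time at least $N$ in $(0,h]$ between $s_k$ and $\tau_*$. Choose an integer $M\le C(G+k)$ with $2^{M-1}\ge HM/N$. Let $\tau_0=s_k$, and let $\tau_i$ be the time at which the occupation of $(0,h]$ after $s_k$ reaches $iN/M$.

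On $E_k(z)$ there is $i\le M-2$ with $\tau_M-\tau_{i+1}\ge\tau_{i+1}-\tau_i$. Otherwise, $\tau_M-\tau_i$ would more than halve at each step, giving $N/M\le\tau_M-\tau_{M-1}<2^{1-M}H$. There is then an integer $j$ with $N/M\le2^j\le2H$ such that
\[
t'\coloneqq\tau_i+2^j\in[\tau_{i+1},\tau_M].
\]
There are at most $C(G+k)^2$ possible pairs $(i,j)$. Fix one, and condition on the past at $\tau_i$, so that $t'$ is deterministic. On the event under consideration, $\xi_{t'}\le eX_{t'}\le2eK$ and $X_H-X_{t'}>K$.

Let $y_0\coloneqq K(\sigma^{23}h/K)^{1/p}$. By Lemma~\ref{lem.scalar}(iv), the case $\xi_{t'}\le y_0$ has probability at most $Ch/K$. Cover $(y_0,2eK]$ with at most $C(G+k)$ dyadic intervals $[y,2y)$, and set
\[
F(z')\coloneqq\sum_yy^{-1}\,\P\Big(\int_{t'}^{t'+H}\Phi(t,t')\,\dd t>\frac K{2y}\;\Big|\;v_{t'}=z'\Big).
\]
By the definition of $W$, $\|F\|_1\le C(G+k)W/K$. If $y_0<\xi_{t'}\le2eK$, the conditional probability of $X_H-X_{t'}>K$ given the past at $t'$ is at most $\xi_{t'}F(v_{t'})$. Apply Lemma~\ref{lem.scalar}(iii) on $[\tau_i,t']$ with
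\[
\alpha_r=(M/N)\,\one\{\xi_r\le h,\ r<\tau_{i+1}\}.
\]
Here $\int\alpha=1$ when $\tau_{i+1}\le t'$, and always $\int\xi^2\alpha^2\le h^2M/N$. The case $\xi_{t'}>y_0$ thus has probability at most $\sigma^{-1}\|F\|_1h\sqrt{M/N}$. Summing over $(i,j)$ gives
\begin{equation}\label{e.Ek}
\P(E_k(z)\mid s_k(z)\le H)\le C(G+k)^4\frac{Wh}{\sigma K\sqrt N}\le C(G+k)^4\,\frac{16^{-k}2^{k/2}}{\sigma W^{3/2}}.
\end{equation}

\emph{Step 3: conclusion.} Use \eqref{e.early}, then \eqref{e.sk} for $k=0$, and then \eqref{e.sk} with \eqref{e.Ek} for $k\ge1$. The series converges because $8\sqrt2<16$, and
\[
3K\,\E\Leb\{X_H>3K\}\le24+\frac W4+\frac W4+\frac{CG^4}{\sigma\sqrt W}.
\]
Taking the supremum over $I$ and $K$ yields $W\le48+CG^4/(\sigma\sqrt W)$. Hence $W\le C\sigma^{-2/3}G^{8/3}$. \qed

\section{Proof of Proposition~\ref{prop.window}}\label{app.window}

Let $H\coloneqq L^{35}$ and $W\coloneqq\max\{1,W_H\}$. Below, $o(1)$ refers to $\eps\to0$, uniformly under \eqref{e.cond} with $C_\star\ge1$. Condition \eqref{e.cond} gives $\sigma\ge L^{-3/2}$ and, by Proposition~\ref{prop.weak},
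\begin{equation}\label{e.WL}
W=o(L).
\end{equation}
Steps 1 to 3 take expectations under \eqref{s.scalar}. Split the time integrals into unit intervals and use Lemma~\ref{lem.scalar}(iv) together with the subadditivity of $r\mapsto r^p$. This gives
\begin{equation}\label{e.moments}
\E X_\infty^p+\E R_T^p\le L^C,\qquad\E S_T^p\le L^CT,
\end{equation}
and shows that $\E\xi_T^p$ and $\E(X_\infty-X_H)^p$ are negligible.

\emph{Step 1: comparison of scales.} Let $K'\in[\eps^{-0.85},\eps^{-0.95}]$ and $K\in[1/(4\eps),\eps^{-2}]$. The claim is that
\begin{equation}\label{e.scales}
K\,\P(S_T>K)\le CWK'\,\P(S_T\ge K')+\text{negligible}.
\end{equation}
Let $\tau$ be the time at which $S$ reaches $K'$. For $0\le\theta\le\theta_0\coloneqq1/(20K')$, a superscript $\theta$ refers to the stimulus $I+\theta$ with the same noise. Note that $\partial_\theta v^\theta=R^\theta$.

Since $\dot R=(1-v^2)R+1$, for $t\le\tau\wedge T$ one has $R_t+\int_0^tv^2R=t+S_t\le2K'$. As long as $\int_0^t|(v^\theta)^2-v^2|\le1/2$ for all $\theta\le\theta_0$, one has $R/2\le R^\theta\le2R$. Hence $0\le v^\theta-v\le2\theta_0R$, and
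\[
\int_0^t|(v^\theta)^2-v^2|\le2\theta_0\int_0^t(1+v^2)R+4\theta_0^2\int_0^tR^2\le\frac6{20}+\frac8{400}<\frac12.
\]
By continuity, $R/2\le R^\theta\le2R$ on all of $[0,\tau\wedge T]$.

It follows that $S_T^\theta>K$ forces $\tau\le T$. In that case
\[
S_T^\theta=S_\tau^\theta+R_\tau^\theta\int_\tau^T\Phi^\theta(t,\tau)\,\dd t+\int_\tau^T\!\!\int_\tau^t\Phi^\theta(t,s)\,\dd s\,\dd t.
\]
The first term is at most $2K'<K/3$. Condition on the past at $\tau$. By \eqref{e.moments}, the third term exceeds $K/3$ with probability at most $L^CTK^{-p}\le K'/K$.

For the second term, remove $\theta$ after time $\tau$ by Lemma~\ref{lem.girsanov}, and truncate the integral at $\tau+H$. Since $K/(12R_\tau)\ge1$, this term exceeds $K/3$ with probability at most $2F(v_\tau^\theta)$ plus a negligible amount, where
\[
F(z)\coloneqq\P\Big(\int_\tau^{\tau+H}\Phi(t,\tau)\,\dd t>\frac K{12R_\tau}\;\Big|\;v_\tau=z\Big),\qquad\|F\|_1\le\frac{12R_\tau W}K,
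\]
and $\tau,R_\tau$ are held fixed. Since $\partial_\theta v_\tau^\theta\ge R_\tau/2$, the average of $F(v_\tau^\theta)$ over $\theta\in[0,\theta_0]$ is at most $CWK'/K$. Finally, Lemma~\ref{lem.girsanov} gives $\P(S_T>K)\le2\P(S_T^\theta>K)+\text{negligible}$ for each $\theta$. Averaging over $\theta$ proves \eqref{e.scales}.

\emph{Step 2: a pathwise bound.} Put
\[
Z\coloneqq\eps S_T,\qquad\mathcal B\coloneqq(1+2\sqrt\eps X_T)(1+2\sqrt\eps R_T)(1+2\xi_T),
\]
and let $\hat\Phi(t,s)\coloneqq e^{b\eps(t-s)}\Phi(t,s)\le2\Phi(t,s)$. For a solution of the variational equation with $|\tilde x(0)|_\eps=1$, the function $\eta=e^{b\eps t}\tilde w$ satisfies
\begin{equation}\label{e.volterra}
\begin{gathered}
\eta(t)=g(t)-\eps\int_0^t\!\!\int_0^r\hat\Phi(r,s)\eta(s)\,\dd s\,\dd r,\qquad g(t)=\tilde w(0)+\eps\tilde v(0)\int_0^t\hat\Phi(r,0)\,\dd r,\\
e^{b\eps T}\tilde v(T)=\hat\Phi(T,0)\tilde v(0)-\int_0^T\hat\Phi(T,s)\eta(s)\,\dd s.
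\end{gathered}
\end{equation}
Starting from $t_0=0$, let $t_{j+1}$ be the first time $t$ at which $\eps\int_{t_j}^t\int_{t_j}^r\Phi(r,s)\,\dd s\,\dd r=1/4$, or $T$ if that comes first. Let $m$ be the first index with $t_m=T$. The suprema $M_j$ of $|\eta|$ on $[0,t_j]$ satisfy $M_1\le2\sup|g|$ and $M_{j+1}\le\sup|g|+2ZM_j+M_{j+1}/2$. Thus $M_m\le(2+4Z)^m\sup|g|$, and \eqref{e.volterra} gives
\[
e^{b\eps T}\|A\|_\eps\le(2+4Z)^m\mathcal B.
\]
If $Z\le1/4$, the solution with $g\equiv1$ stays in $[1/2,1]$ and therefore ends below $1-Z/2$. By linearity, in that case
\[
e^{b\eps T}\|A\|_\eps\le1-Z/2+2(\mathcal B-1)\le e^{-Z/2}\mathcal B^3.
\]
Also, $\log\|A\|_\eps\le T$ by \eqref{e.energy}. These bounds combine into
\begin{equation}\label{e.pathwise}
Y+b\eps T\le-\tfrac12Z\,\one\{Z\le\tfrac14\}+\min\{\Psi,2T\},
\end{equation}
where
\[
\Psi\coloneqq\big(2\cdot\one\{Z>\tfrac14\}+m\,\one\{m\ge3\}\big)\log(2+4Z)+3\log\mathcal B.
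\]

\emph{Step 3: expectations.} Let $\gamma\coloneqq\E[Z;Z\le1/4]$, and let $\varrho$ be the supremum of $K\P(S_T>K)$ over $K\in[1/(4\eps),\eps^{-2}]$. Integrating \eqref{e.scales} over $K'$ gives
\[
\frac\gamma\eps+\varrho\ge\E\min\Big\{S_T,\frac1{4\eps}\Big\}\ge\int_{\eps^{-0.85}}^{\eps^{-0.95}}\P(S_T\ge K')\,\dd K'\ge\frac{cL}W\,\varrho-\text{negligible}.
\]
By \eqref{e.WL}, $\eps\varrho\le o(1)\gamma+\text{negligible}$. Using \eqref{e.moments} for $K>\eps^{-2}$,
\[
\E[\log(2+4Z);Z>1/4]\le C\eps\varrho+L^C\eps^{1.2}.
\]
The strong Markov property and \eqref{e.moments} give $\P(m>j)\le(L^C\eps^{0.3})^j$. Moreover, $\E\log^6(2+4Z)\le C(1+\E Z^p)\le C$. H\"older's inequality then gives $\E[m\log(2+4Z);m\ge3]\le L^C\eps^{0.5}$. Lastly, $\E\log\mathcal B\le L^C\eps^{0.45}$. Since $\eps T=\eps^{0.4}$,
\begin{equation}\label{e.Psi}
\E\Psi\le o(1)\gamma+o(\eps T).
\end{equation}

\emph{Step 4: return to the planar model.} Let $(\bar v,\bar w)$ solve \eqref{s.FN} with $\sigma=0$ and the same initial state. While $|w-\bar w|\le1$, the drift of $v-\bar v$ points toward zero and has size at least $|v-\bar v|$ whenever $|v-\bar v|\ge6$. To move from $L/2$ to $L$ over an interval $[s,t]$, the process $|v-\bar v|$ therefore needs $|B_t-B_s|\ge(L/2)(1+t-s)$. Within $[0,T]$, this has negligible probability. Outside this event, $|w-\bar w|\le\eps TL<1$ on $[0,T]$, and
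\[
\int_0^T(w-\bar w)^2\le\eps^2T^3L^2\le\eps^{0.1}.
\]
By Lemma~\ref{lem.girsanov}, the law of $v$ is within a factor $2$ of the law of \eqref{s.scalar} with $I=u-\bar w$, up to negligible terms. Both terms on the right of \eqref{e.pathwise} are functionals of $v$ bounded by $2T$. Hence, by \eqref{e.Psi},
\[
\E Y+b\eps T\le-\gamma/4+o(1)\gamma+o(\eps T)\le b\eps T/4
\]
for small $\eps$. \qed

\section{Proofs of Theorem~\ref{thm.rel} and Corollary~\ref{cor.net}}\label{app.rel}

In this appendix, constants may depend on $\eps,\sigma,b$, but not on the stimulus or on the state. Fix a reference solution $(v,w)$ with stimulus $u$, a ball $X_0$, and a deterministic function $g$ with $|g(t)|\le C_ge^{-c_gt}$ for some $C_g,c_g>0$. Let $d(t)$ be the largest $|\cdot|_\eps$-distance between the reference solution and the solutions that start in $X_0$ with stimulus $u+g$. It will be shown that $d(t)\to0$ exponentially almost surely, with rate at least $b\eps/2$ if $g=0$.

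The function $g$ adds the term $\eps g\tilde v$ to \eqref{e.energy}. Since $Q\ge\tilde v^2/12$, there is a constant $d_\star$ such that $d(t)\le d_\star$ and $|g(t)|\le1$ after some deterministic time.

\emph{Step 1: local convergence.} Consider a window $[t,t+T]$ on which $|g|\le\gamma\le1$, and suppose that $d(t)\le1$. By \eqref{e.energy} and $Q\ge v^2/4$, both $\sup|\tilde x|_\eps^2$ and $\int v^2\tilde v^2$ over the window are at most $C(d(t)+\gamma)^2$. The same bound follows for the integral of $|v\tilde v^2+\tilde v^3/3|$, which is the nonlinear term in \eqref{e.diff}. Therefore
\begin{equation}\label{e.local}
d(t+T)\le\big(e^Y+Cd(t)\big)d(t)+C\gamma,
\end{equation}
with $Y\in[-1,T]$ as in Proposition~\ref{prop.window}.

Choose $r\in(0,1)$ so small that $Y'\coloneqq\log(e^Y+Cr)$ has conditional mean at most $-\beta$, where $\beta\coloneqq\frac23b\eps T$. Consider consecutive windows starting at time $t$. Let $M_k$ be the martingale obtained by centering the first $k$ values of $Y'$. Given $\zeta>0$, Azuma's inequality provides $C_\zeta$ such that, with probability at least $1/2$, $|M_k|\le C_\zeta+\zeta k$ for all $k$. On this event, and as long as $d\le r$ at the start of the earlier windows, \eqref{e.local} gives
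\[
d(t+kT)\le Ce^{2C_\zeta+2\zeta k}\Big(e^{-\beta k}d(t)+C_ge^{-c_gt}\sum_{j<k}e^{-\beta(k-1-j)}e^{-c_gTj}\Big).
\]
Take $2\zeta<\min\{\beta/4,c_gT/2\}$. There is then $r'>0$ such that, if $t$ is large and $d(t)\le r'$, the bound $d\le r$ persists and the asserted convergence holds with conditional probability at least $1/2$.

\emph{Step 2: reaching a small distance.} Fix $\rho\in(0,1)$, an integer $k$, and $M>0$. The claim is that, with probability bounded below uniformly in the stimulus and the state, $\int v^2\ge M$ on each of $k$ consecutive intervals of length $\rho$.

To see this, consider the $k+1$ solutions with the same initial state and noise and with stimuli $u+j\Lambda$, $j=0,\dots,k$, where $\Lambda$ is large. By \eqref{e.energy}, the difference between the solutions with indices $j>i$ satisfies $|\tilde x|_\eps\le C\Lambda^{2/3}$ on $[0,k\rho]$, with $C$ independent of $\Lambda$. Hence $\dot{\tilde v}\ge(1-Q)\tilde v+\Lambda/2$ and $\tilde v\ge0$, so that
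\[
\tfrac{\dd}{\dd t}\log(1+\tilde v)\ge-Q+c\Lambda^{1/3}.
\]
On each interval, therefore, $\int Q\ge c\rho\Lambda^{1/3}-C\log\Lambda\ge M$. By the upper bound on $Q$ in \eqref{e.energy}, at most one of the $k+1$ solutions has $\int v^2<M$ on any given interval. So at least one solution succeeds on all $k$ intervals, and some fixed index $j$ does so with probability at least $1/(k+1)$. Girsanov's theorem and the Cauchy--Schwarz inequality remove $j\Lambda$. This leaves a probability of at least $(k+1)^{-2}\exp(-k^3\Lambda^2/\sigma^2)$, which proves the claim.

Now return to the differences measured by $d$, at a late time. They satisfy
\[
\tfrac{\dd}{\dd t}|\tilde v|\le(1-v^2/4)|\tilde v|+C.
\]
On the event of the claim, $|\tilde v|\le C(e^{-M/4}+\rho)$ from the end of the first interval to the end of the last. The equation for $\tilde w$ then gives $d\le C(e^{-b\eps(k-1)\rho}+e^{-M/4}+\rho)$ at the final time. Here $C$ does not depend on $\rho,k,M$, so these can be chosen to make the bound smaller than $r'$.

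\emph{Step 3: conclusion.} By Steps 1 and 2, the conditional probability of the asserted convergence, given the past at any late time, is bounded below by a positive constant. By L\'evy's zero-one law, its probability is one. Taking $g=0$ and a sequence of balls exhausting $\R^2$ proves Theorem~\ref{thm.rel}.

For Corollary~\ref{cor.net}, argue by induction on $i$, and condition on the $B_j$ with $j<i$. In the two trials, neuron $i$ then receives two deterministic stimuli whose difference decays exponentially, and $B_i$ is still a Brownian motion. The result just proved applies. \qed

\section{Proof of Theorem~\ref{thm.unrel}}\label{app.unrel}

It suffices to take $\delta<1/10$ and to obtain $L\ge\sigma^{-2/3+2\delta}$. Here $o(1)$ refers to $\sigma\to0$. With a constant $Z_0$ to be chosen, put
\[
\theta\coloneqq\sigma^\delta,\qquad n\coloneqq\theta\sigma^{-2/3},\qquad D\coloneqq\theta n,\qquad\ell\coloneqq6n+D,\qquad\varpi\coloneqq\frac{\sqrt n}\sigma,\qquad\eps_1\coloneqq\frac{Z_0}{3n^2e^D}.
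\]
Then $\sigma\sqrt n=\theta^{3/2}/n$ and $n^2=o(\varpi)$. The value of $\eps$ will lie in $[\eps_1,2\eps_1]$, so that $L\ge D$, $\sigma\ge L^{-3}$, and $e^D=\eps^{-1+o(1)}$.

\subsection{An Ideal Cycle}

The \emph{ideal scalar cycle} has length $\ell$. It starts at $v=-1$ and follows \eqref{s.scalar} in three stages, separated by instantaneous jumps.
\begin{enumerate}
\item For a time $n$, $I=2/3$, which places a knee at $v=-1$. Then $v\mapsto v+1$.
\item For a time $D$, $I=0$, which places a threshold at $v=0$. Then $v\mapsto-1+(2+v)/n$.
\item For a time $5n$, $I=2/3$. The neuron fires, with a latency set by the outcome of stage 2.
\end{enumerate}
The quantities \eqref{d.Phi} are defined as before, except that $\Phi$ includes the factor $1/n$ of the second jump. Let $\tau$ be the instant just after that jump, and put
\[
S\coloneqq S_\ell,\qquad V\coloneqq R_\tau\int_\tau^\ell\Phi(t,\tau)\,\dd t\le S.
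\]
Fix a smooth probability density $\nu$ with compact support in $(1,2)$, and let
\[
\kappa(y)\coloneqq\int\log|1-sy|\,\nu(s)\,\dd s,\qquad y\ge0.
\]
The function $\kappa$ is smooth and Lipschitz, and $|\kappa(y)|\le C\log(1+y)$.

\begin{lemma}\label{lem.cycle}
If $Z_0$ is large enough, there is $c_0>0$ such that
\[
\E S\le Cn\varpi,\qquad\E(S-V)=o(n\varpi),\qquad\E\kappa(\eps_1V)=(c_0+o(1))\,\eps_1n\varpi.
\]
Moreover, $\P(X_\ell\ge\eps^{-1/3})\ge\eps^{1/2}$ for $\eps\in[\eps_1,2\eps_1]$ and small $\sigma$.
\end{lemma}

\begin{proof}
Measure time and $B$ from the start of each stage. Let $G_1$ and $G_3$ be the events that $\sigma|B|\le\theta/n$ throughout stages 1 and 3, respectively. Their complements have probability $O(e^{-c/\theta})$. Let $G_2$ be the event that $\sigma|B_t-B_s|\le\sqrt\sigma$ whenever $|t-s|\le1$ in stage 2. Its complement has probability $O(ne^{-c/\sigma})$. In stages 1 and 3, $y=v+1$ satisfies $\dd y=f(y)\,\dd t+\sigma\,\dd B$ with $f(y)=y^2-y^3/3$.

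\emph{Stage 1.} On $G_1$, $y=\sigma B+O(\theta^2/n)$. Hence $\Phi=1+O(\theta)$, $R_n=(1+O(\theta))n$, and $S_n\le n^2$. Let $z_1=y_n$ be the point at which stage 2 starts. Integration by parts in the constant direction gives
\begin{equation}\label{e.density}
\E[R_nF(z_1)]=\int F(z)m(z)\,\dd z,\qquad m(z)=\sigma^{-1}\E[B_n;z_1>z]\le\varpi.
\end{equation}
Since $\theta^2/n=o(\sigma\sqrt n)$, one has $m(z)=((2\pi)^{-1/2}+o(1))\varpi$ whenever $z=o(\sigma\sqrt n)$.

\emph{Stage 2.} Let $\psi_t\coloneqq\Phi(n+t,n)$, and let $z_2$ be the voltage at the end of the stage, before the jump. Work on $G_2$. For every $z_1$, one has $|z_2|\le\sqrt3+o(1)\le7/4$. Until $|v|$ first reaches $1/2$, $1-v^2\ge3/4$. After a further bounded time, $|v|$ stays above $3/2$, where $1-v^2\le-1$. Therefore
\begin{equation}\label{e.R2}
R_{n+t}=R_n\psi_t+O(1+\psi_t).
\end{equation}
By \eqref{e.density} and Lemma~\ref{lem.scalar}(i), $\E[R_n\psi_t]\le4\varpi/\sqrt{t\wedge1}$. Since $R_n\ge n/2$ on $G_1$, also $\E[\psi_t;G_1]\le8\varpi/(n\sqrt{t\wedge1})$.

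Next, fix $z_2\in(-\sqrt3,\sqrt3)$ and solve the equation backward in time. Without noise, the backward solution tends exponentially to $0$, and along it $\int_0^\infty v^2=-\frac32\log(1-z_2^2/3)$. On $G_2$, exponential stability keeps the noisy backward solution within $O(\sqrt\sigma)$ of the noiseless one. As $\sigma D\to0$,
\begin{equation}\label{e.back}
e^{-D}\psi_D\to(1-z_2^2/3)^{3/2}.
\end{equation}
The same stability bounds the backward endpoint $|z_1|$ by $Ce^{-D/2}+C\sigma\sum_{k\ge0}e^{-k/2}\operatorname{osc}_{[k,k+1]}B$. This is $o(\sigma\sqrt n)$ in probability.

\emph{Stage 3.} Here $y_0=(2+z_2)/n\in[1/(4n),4/n]$. Work on $G_3$, put $\bar y=y-\sigma B$, and fix a small $\rho>0$. While $\bar y\le3-\rho$,
\[
\dot{\bar y}=f(\bar y)\big(1+O(\theta/(n\bar y))\big),\qquad\tfrac{\dd}{\dd t}\log\big(\Phi(\tau+t,\tau)/f(\bar y)\big)=O(\theta/n).
\]
Thus $\bar y$ reaches $3-\rho$ by time $(4+o(1))n$, and until then $\Phi(\tau+t,\tau+s)=(1+O(\theta))f(\bar y_t)/f(\bar y_s)$. Afterward, $\bar y$ stays within $\rho$ of $3$, where $1-v^2\le-1$. Integrating and then letting $\rho\to0$ gives
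\[
\int_\tau^\ell\Phi(t,\tau)\,\dd t=\frac{(3+o(1))n^2}{(2+z_2)^2}.
\]
Moreover, $\Phi\le Cn^2$ within the stage, and its double integral over the stage is at most $Cn^3$.

\emph{Exceptional events.} The complement of $G_2$ contributes $o(1)$ to the expectations considered here, because all quantities are at most $e^{Cn}$ and $n=o(1/\sigma)$. For $G_1$ and $G_3$, stop when the constraint on $B$ is first violated. Up to that time, the above bounds on $\Phi$ within the stage hold. After it, every factor $\Phi$ has conditional mean at most $(C/\sigma)^3$, by Lemma~\ref{lem.scalar}(iv). These events therefore contribute at most $\sigma^{-C}e^{-c/\theta}=o(1)$.

\emph{Conclusion.} The difference $S-V$ is $S_\tau$ plus the double integral over stage 3. So $\E(S-V)\le C(n^2+D\varpi+n^3)=o(n\varpi)$. By \eqref{e.R2} and the estimate for stage 3,
\[
\E|V-V'|=o(n\varpi),\qquad V'\coloneqq\frac{3nR_n\psi_D}{(2+z_2)^2}\one_{G_2},\qquad\E V'\le Cn\varpi.
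\]
Write $\kappa(y)=y\kappa_0(y)$. The function $\kappa_0$ is bounded and is uniformly continuous as a function of $\log y$. Inside $\kappa_0(\eps_1V')$, the factor $R_n$ may thus be replaced by $n$. Apply \eqref{e.density}, and change variables from $z_1$ to $z_2$, which absorbs the Jacobian $\psi_D$. By \eqref{e.back} and bounded convergence, the third assertion holds with
\[
c_0=\frac3{\sqrt{2\pi}}\int_{-\sqrt3}^{\sqrt3}\kappa_0\Big(\frac{Z_0(1-z^2/3)^{3/2}}{(2+z)^2}\Big)\frac{\dd z}{(2+z)^2}=\frac3{\sqrt{2\pi}Z_0}\int_\R\kappa(Z_0\chi(s))\,\dd s.
\]
Here $z=s(1+s^2/3)^{-1/2}$ and $\chi(s)=(1+s^2/3)^{-3/2}(2+z)^{-2}$, so that $\chi(s)\sim c_\pm|s|^{-3}$ as $s\to\pm\infty$, with $c_\pm>0$. Substitute $s=Z_0^{1/3}y$ and let $Z_0\to\infty$. By dominated convergence, the last integral divided by $Z_0^{1/3}$ tends to a positive multiple of
\[
\int_0^\infty\log|1-y^{-3}|\,\dd y=\frac\pi{\sqrt3}>0.
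\]
Hence $c_0>0$ for large $Z_0$.

For the final assertion, repeat the change of variables with $t=2D/5$ in place of $D$, keeping only endpoints in $(-1/2,1/2)$. This gives $\E[R_n\psi_t;G_1,\psi_t\ge e^t/2]\ge c\varpi$. On $G_1$, $R_n\psi_t\le2ne^t$ and $X_\ell\ge\xi_{n+t}/e\ge\psi_t/6$. So $X_\ell\ge e^t/12$ with probability at least $ce^{-t}$. Since $e^t=\eps^{-2/5+o(1)}$, the assertion follows.
\end{proof}

\subsection{Choice of the Time-Scale Ratio}

Let $A=(A_{ij})$ be the transition matrix of the variational equation along the ideal scalar cycle, in the coordinates $(\tilde v,\tilde w)$. From now on, norms are Euclidean. Put $\iota\coloneqq e^{-1/\eps}$.

\begin{lemma}\label{lem.choice}
For small $\sigma$ there is $\eps\in[\eps_1,2\eps_1]$ such that:
\begin{enumerate}
\item[(i)] $\E\log|A_{22}|\ge\eps+\eps^{1/9}\,\E\big|\log|A_{22}|\big|$;
\item[(ii)] $\P(|A_{22}|<2\iota)\le\eps^{19}$;
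\item[(iii)] $\P(|(A\zeta)_2|\ge\iota)\ge\eps^{2/3}$ for every unit vector $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The law of the voltage path does not depend on $\eps$. Let $\omega(t)=e^{b\eps t}\Phi(t,0)$. Then $e^{b\eps\ell}A_{22}=\eta(\ell)$, where
\[
-(\dot\eta/\omega)^{\textstyle\cdot}=\eps\,\eta/\omega,\qquad\eta(0)=1,\qquad\dot\eta(0)=0.
\]
The Green operator for the boundary conditions $\dot\eta(0)=\eta(\ell)=0$ has kernel $\int_{\max\{t,s\}}^\ell\omega$ on $L^2(\dd t/\omega)$. Let $\mu_1(\eps)\ge\mu_2(\eps)\ge\dots>0$ be its eigenvalues. The product formula for regular Sturm--Liouville problems, which is Hadamard's factorization in the spectral parameter, gives
\[
e^{b\eps\ell}A_{22}=\prod_j\big(1-\eps\mu_j(\eps)\big).
\]
At $\eps=0$, the trace is $\sum_j\mu_j(0)=S$, and the test function $\one_{[0,\tau]}$ gives $\mu_1(0)\ge V$. By the min-max principle, $\log\mu_j(\eps)$ is Lipschitz in $\eps$ with constant $b\ell$.

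Let $\eps=\eps_1s$, where $s$ has density $\nu$. By the Lipschitz bound, the variable $s\mu_j(\eps)/\mu_j(0)$ has a density supported in $[1/2,3]$ that is uniformly within $O(\eps_1\ell)$ of $\nu$. For every $r\ge1$, the function $s\mapsto\log|1-sy|$ has norm at most $C_r\log(1+y)$ in $L^r([1/2,3])$. Summing over $j$ and using that $\kappa$ is Lipschitz,
\begin{gather*}
\int\log|A_{22}|\,\nu\,\dd s=\kappa(\eps_1V)+O\big(\eps_1(S-V)+\eps_1^2\ell S+\eps_1\ell\big),\\
\big\|\log|A_{22}|\big\|_{L^r(\nu)}\le C\eps_1\ell+C_r\sum_j\log(1+\eps_1\mu_j(0))\le C\eps_1\ell+C_r\min\{\eps_1S,\ell\}.
\end{gather*}
For the last bound, note that $\prod_j(1+\eps_1\mu_j(0))$ is the endpoint value of $\eta$ for $b=0$ and spectral parameter $-\eps_1$. This value is at most $e^{2\ell}$, because $1-v^2\le1$. By Lemma~\ref{lem.cycle} and Markov's inequality with $r$ large, the $\nu$-average of
\[
\E\log|A_{22}|-\eps_1^{1/10}\,\E\big|\log|A_{22}|\big|-\eps_1^{-20}\,\P\big(\big|\log|A_{22}|\big|>1/(4\eps_1)\big)
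\]
is $(c_0+o(1))\eps_1n\varpi>2\eps_1$. Choose $\eps$ for which this expression exceeds $2\eps_1$. Then (i) holds, and (ii) follows because $\log|A_{22}|\le2\ell$.

For (iii), use \eqref{e.volterra} on the event $\eps S\le1/4$. There, the solutions with $\tilde x(0)=(0,1)$ and $\tilde x(0)=(1,0)$ satisfy $g/2\le\eta\le g$. Hence
\[
A_{22}\ge1/3,\qquad\eps X_\ell/2\le A_{21}/A_{22}\le4\eps X_\ell.
\]
One has $\P(\eps S>1/4)\le\eps L^C$ and $\E X_\ell\le L^C$. By the last assertion of Lemma~\ref{lem.cycle}, there are two events, each of probability at least $\eps^{2/3}$, on which $A_{22}\ge1/3$ and, respectively, $0\le A_{21}/A_{22}\le4\eps^{3/4}$ and $A_{21}/A_{22}\ge\eps^{2/3}/2$. If $|\zeta_1A_{21}/A_{22}+\zeta_2|<\eps$ at some point of each event, then both $\zeta_1$ and $\zeta_2$ are $o(1)$, which is impossible. So $|(A\zeta)_2|\ge\eps/3$ throughout one of the two events.
\end{proof}

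\subsection{A Bounded Periodic Stimulus}

Fix this $\eps$. Let $v^0$ be the ideal scalar cycle, and define $w^\star$ by requiring that
\[
U\coloneqq\int_0^\ell e^{-b\eps(\ell-t)}(v^0_t+a-bw^\star)\,\dd t
\]
have mean zero. The cubic drift gives $\E|v_t^0|^r\le C_r$, so $|w^\star|\le C$ and $\E|U|^r\le C_r\ell^r$. The \emph{ideal planar cycle} is \eqref{s.FN} with $u=I+w^\star$ and the same jumps, started at $v=-1$.

The actual stimulus equals $I+w^\star$ in the three stages. The two jumps, and a final reset $v\mapsto\iota^8v-1$, are produced by pulses of a short duration $\Delta$. To produce $v\mapsto\alpha v+\beta$ with $\alpha\in(0,1]$, take a piecewise linear path $v_{\rm r}$ from $0$ to $\beta$ on $[0,\Delta]$ such that
\[
\int v_{\rm r}^2\to\log(1/\alpha),\qquad\int|v_{\rm r}|\to0\qquad\text{as }\Delta\to0.
\]
A plateau of height $\sqrt{\log(1/\alpha)/\Delta}$ with steep ramps will do. Apply $u=\dot v_{\rm r}-v_{\rm r}+v_{\rm r}^3/3$. Then $y=v-v_{\rm r}$ satisfies
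\[
\dd y=\big((1-v_{\rm r}^2-v_{\rm r}y-y^2/3)y-w\big)\dd t+\sigma\,\dd B.
\]
As $\Delta\to0$, the flow map of the pulse converges in $C^1$ to $(v,w)\mapsto(\alpha v+\beta,w)$. The convergence is uniform over bounded states and equicontinuous noise paths.

Call a cycle \emph{quiet} if, within it, $|B_t-B_s|\le L|t-s|^{1/4}$ whenever $|t-s|\le1$. This fails with negligible probability. Fix $\Delta$ so that, in quiet cycles and for states bounded by $\eps^{-7}$, the three pulses are within $\iota^8$ of their affine maps in $C^1$. Repeating the cycle defines a bounded periodic stimulus.

Extend $v_{\rm r}$ to a continuous periodic function by linear interpolation during the stages. Let $w_{\rm r}$ be the periodic solution of $\dot w_{\rm r}=\eps(v_{\rm r}-bw_{\rm r}+a)$. Then $|w_{\rm r}|\le C$, and $\int v_{\rm r}^2\le C/\eps$ over one cycle. The pair $(y,\hat w)=(v-v_{\rm r},w-w_{\rm r})$ solves \eqref{e.diff} with $Q\ge y^2/12$, perturbed in its first equation by the noise and by a term bounded by $C$. It\^o's formula for $\eps y^2+\hat w^2$ and the martingale strong law give
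\begin{equation}\label{e.avg}
\limsup_{t\to\infty}\frac1t\int_0^t(y^4+\hat w^2)\le C\qquad\text{almost surely}.
\end{equation}

Let $(v_j,w_j)$ be the state at the start of cycle $j$. Let $U_j$ be the value of $U$ computed with the noise of the three stages of that cycle; these variables are independent and identically distributed. Put $J\coloneqq\lceil\eps^{-2}\rceil$ and $q\coloneqq e^{-b\eps\ell}$. Call cycle $j$ \emph{prepared} if the preceding $J$ cycles are quiet, the integral of $y^4+\hat w^2$ over the first of them is at most $\eps^{-10}$, and
\begin{equation}\label{e.sums}
\eps\Big|\sum_{i=i_0}^{j-1}q^{j-1-i}U_i\Big|\le\eps^{2/5}\qquad\text{for all }j-J\le i_0<j.
\end{equation}
This property is determined by the past. Each sum has $L^r$ norm at most $C_r\ell\eps^{-1/2}$, so \eqref{e.sums} fails with negligible probability. By Birkhoff's theorem and \eqref{e.avg}, the unprepared cycles almost surely have upper frequency at most $\eps^9$.

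The next claim is that a prepared cycle satisfies
\begin{equation}\label{e.prepared}
|v_j+1|\le\iota^7,\qquad|w_j-w^\star|\le\eps^{1/3}.
\end{equation}
At some time in cycle $j-J$, $|y|,|\hat w|\le\eps^{-5}$. The cubic drift keeps both below $\eps^{-6}$ during the quiet cycles that follow. From cycle $j-J+2$ on, each cycle $i$ therefore starts within $\iota^7$ of $v=-1$. Since distances grow at most by $e^{C\ell}$, during the stages it stays within $\iota^6$ of the ideal planar cycle started at $(-1,w_i)$.

If $w\ge w^\star$ throughout that ideal cycle, scalar comparison gives $v\le v^0$, and hence
\[
w_{i+1}-w^\star\le q(w_i-w^\star)+\eps U_i+\iota.
\]
The reverse inequality, with $-\iota$, holds if $w\le w^\star$ throughout. If instead $w$ comes within $\iota$ of $w^\star$ during the cycle, then $|v|\le CL$ and $|w-w^\star|\le C\eps\ell L$ throughout it. Iterate from the end of the last cycle of this kind, or from cycle $j-J+2$ if there is none. Together with \eqref{e.sums}, this proves \eqref{e.prepared}.

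\subsection{Growth of Perturbations}

Let $A^{(j)}$ be the variational matrix of the ideal planar cycle started at $(-1,w_j)$ and driven by the noise of cycle $j$. In a prepared and quiet cycle, the actual variational matrix is
\begin{equation}\label{e.matrix}
\diag(0,1)\,A^{(j)}+O(\iota^4).
\end{equation}
In such a cycle, $|w-w^\star|\le2\eps^{1/3}$, so Lemma~\ref{lem.girsanov} applies with $\beta=1/2$. Given the past of a prepared cycle, the law of $A^{(j)}$ is thus within a factor $1+\eps^{1/8}$ of that of $A$, up to negligible terms.

Follow a nonzero tangent vector, and let $\zeta$ be its normalized value at the start of a cycle. Call $\zeta$ \emph{aligned} if $|\zeta_1|\le\iota^2|\zeta_2|$. By \eqref{e.matrix}, a prepared and quiet cycle with $|(A^{(j)}\zeta)_2|\ge\iota$ produces an aligned vector. By Lemma~\ref{lem.choice}(iii), every prepared cycle does so with conditional probability at least $\eps$.

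Call a cycle \emph{regular} if it is prepared and quiet, starts aligned, and has $|A^{(j)}_{22}|\ge2\iota$. A regular cycle ends aligned, and it increases the logarithm of the norm by at least $\Gamma_j-\iota^{1/3}$, where
\[
\Gamma_j\coloneqq\log|A^{(j)}_{22}|\cdot\one\{|A^{(j)}_{22}|\ge2\iota\},\qquad|\Gamma_j|\le1/\eps.
\]
By Lemma~\ref{lem.choice}(i), $\Gamma_j$ has conditional mean at least $\eps/2$ in a prepared cycle.

All frequencies below follow from the strong law for bounded martingale differences. By Lemma~\ref{lem.choice}(ii), the cycles that start aligned and are not regular have upper frequency at most $2\eps^9$. Alignment can be lost only in such cycles, and the numbers of losses and recoveries differ by at most one. The upper frequency $f_\star$ of cycles that do not start aligned therefore satisfies $\eps(f_\star-\eps^9)\le2\eps^9$. Hence the irregular cycles have upper frequency at most $\eps^7$.

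In any cycle, the logarithm of the norm changes by at most $C\ell+\int v^2$ in absolute value. By \eqref{e.avg}, the squares of these bounds have long-run average at most $C\eps^{-2}$. By the Cauchy--Schwarz inequality, the irregular cycles cost at most $C\eps^{5/2}$ per cycle on average. The lower limit of the logarithmic growth per cycle is therefore, almost surely, at least
\[
\tfrac12\eps(1-\eps^9)-\eps^6-\iota^{1/3}-C\eps^{5/2}>\eps/3.
\]
This proves (i).

For (ii), apply the same argument to the difference of the two solutions, which never vanishes and solves the linear system \eqref{e.diff}. There is $\rho_0>0$ such that its transition matrix satisfies \eqref{e.matrix} in every prepared and quiet cycle that starts with distance at most $\rho_0$. Add this requirement to the definition of a prepared cycle. The cost of an irregular cycle is bounded as before, using the upper bound on $Q$ in \eqref{e.energy} and \eqref{e.avg} for both solutions. On the event that the distance tends to zero, the new requirement fails only finitely often. The above estimate then shows that, almost surely on that event, the distance grows exponentially. The event therefore has probability zero. \qed

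\end{document}
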